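\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\pl}{\underline{p}}

\begin{document}

\title{Solvency, Reinsurance and Dividends: Existence and Uniqueness of the
Competitive Premium under Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a market of price-taking insurers which maximize expected discounted
dividends. A solvency rule bounds the number of contracts of each company by a
multiple of its reserve. Claims are common compound Poisson shocks with an
arbitrary law of finite mean, reinsurance is sold at a fixed positive loading,
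and neither default nor capital injection is allowed. The inverse demand is any
finite, continuous, strictly decreasing function which crosses the fair premium.
We prove that there is exactly one equilibrium premium process, even among those
which depend on the whole past and on extraneous signals. It is sustained by
excess-of-loss reinsurance and a dividend barrier on the total reserve. The proof
rests on a saddle point inequality for the primitive of the market-to-book ratio.
When the market opens, the sign of an explicit constant, if it is not zero,
decides between recurrent underwriting cycles and almost sure extinction. An
example shows that tightening the solvency rule can cause extinction.
\end{abstract}

\section{Preliminaries}

Dividend and reinsurance decisions are usually studied at a given premium. A
catastrophe, however, strikes all the companies at once. If the law ties the
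number of contracts to the reserve, the supply of insurance then falls and the
premium rises. The prospect of this rise is in turn a reason to retain capital.
Premiums and dividends thus determine each other, and one wants to know whether
they do so in only one way.

For a single company, Jeanblanc, Shiryaev (1995) solved the dividend problem
with a Brownian reserve, and Asmussen et al. (2000) added excess-of-loss
reinsurance. Compound Poisson claims were treated by Azcue, Muler (2005) and by
Mnif, Sulem (2005). Goreac (2008) introduced the solvency rule $n_t\le aX_t$,
where $n_t$ is the number of contracts and $X_t$ the reserve. For a company
working at full capacity, his model reads
\[
dX_t=aX_t\,\mathrm{p}(u_t)\,dt-\int_B f(aX_{t-},y\wedge u_t)\,\mu(dt\,dy)-dL_t .
\]
Here $u$ is the retention level, $\mathrm{p}(u)$ a given premium net of
reinsurance, $f$ the loss of the portfolio and $L$ the cumulative dividend. For a
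large discount rate, he characterized the value function as the unique viscosity
solution with linear growth of a variational inequality.

The idea that scarce capital drives insurance prices goes back to Gron (1994)
and Winter (1994). In continuous time, the closest work is Henriet et al.
(2016). Their insurers face a common Brownian loss and can raise capital at a
cost. Between a recapitalization boundary and a dividend boundary, the total
reserve follows an equation of the form
\[
dX_t=n(X_t)\bigl(k(X_t)\,dt-\sigma\,dW_t\bigr),
\]
where the loading $k$ and the volume $n$ clear the market. Chen et al. (2026)
study a diffusion model of this kind with investment and model uncertainty. In
these two papers the price is sought as a function of the total reserve. Such a
restriction need not be harmless. In other economies with financial constraints,
there are equilibria driven by signals unrelated to the fundamentals
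(sunspots); see Basak et al. (2006) and Khorrami, Mendo (2021).

In this paper, companies subject to Goreac's rule compete for a given demand.
Their losses are proportional to the number of contracts, they must remain able
to pay every claim, and they cannot raise capital. The claim law is only assumed
to have a finite mean, and the demand curve need not be smooth or concave; the
precise hypotheses are (A1) and (A2) below. We obtain three results.
\begin{itemize}
\item The market opens exactly when the highest premium that clients accept
exceeds an explicit break-even level. It then has an equilibrium with one
dividend barrier, excess-of-loss reinsurance, and a premium which is a
nonincreasing function of the total reserve (Proposition \ref{closed} and
Theorem \ref{exist}).
\item In any filtration, there is no other equilibrium premium process
(Theorem \ref{unique}). In particular, underwriting cycles in this model cannot
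be self-fulfilling.
\item An open market is ergodic if an explicit constant $\chi_0$ is positive,
and dies out almost surely if $\chi_0$ is negative, although its reserve never
vanishes (Theorem \ref{long}). We do not treat the case $\chi_0=0$.
\end{itemize}
To our knowledge, neither existence with general jumps nor uniqueness beyond
the Markov class was known for a continuous-time market of this type. Since we
exclude recapitalization, our results do not contain those on the diffusion
models.

The classical route to uniqueness, due to Lucas, Prescott (1971), identifies the
equilibrium with the maximizer of total surplus. It does not apply here: a change
in volume moves the premium, hence the capital of all the companies, and
price-takers ignore this effect. We proceed as follows. As in Henriet et al.
(2016), the value of a company is its capital times a function $q$ of the total
reserve. We construct $q$ with a monotone elasticity, and use this shape to prove
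a saddle point inequality for $U=\int q$. For every market-clearing premium
process, the inequality provides one number which bounds the dividends actually
paid from above, and the dividends attainable by a price-taker from below. In
equilibrium both bounds are attained, and this identifies the whole path. The
number involves weights which depend on the equilibrium, in the spirit of
Negishi (1960). The propagation of a shape property of marginal value through a
dynamic problem is in the spirit of Carroll, Kimball (1996).

Section 2 explains why the premium has to be endogenous. Section 3 describes the
market. We construct an equilibrium in Section 4, and prove the saddle point
inequality and uniqueness in Section 5. Section 6 deals with the long run and
ends with a numerical example.

\section{The limits of the model with a fixed premium. An example}

Take the case studied numerically by Goreac (2008), where all claims have the
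same size and the loss is proportional to the number of contracts. We normalize
the loss per contract to $1$ and suppose that $a<1$. With a Poisson process $N$
of intensity $\beta$, a gross premium $P$, a reinsurance loading $k_2>0$ and a
retention $u_t\in[0,1]$, the reserve satisfies
\[
dX_t=aX_t\bigl(P-(1+k_2)\beta(1-u_t)\bigr)dt-aX_{t-}u_t\,dN_t-dL_t .
\]
If $r$ is the discount rate, the process $e^{-rt}X_t+\int_{[0,t]}e^{-rs}dL_s$
has drift
\[
e^{-rt}X_t\bigl(a(P-\beta)-r-ak_2\beta(1-u_t)\bigr).
\]
If $a(P-\beta)<r$, the value of an initial reserve $x$ is therefore $x$, and the
company closes at once. This is the case under Goreac's assumption on the
discount rate, which reads $r>2aP$. If $a(P-\beta)>r$, full retention and
liquidation at time $T$ yield $xe^{(a(P-\beta)-r)T}$, so the value is infinite.
At the borderline premium only full retention is optimal. Each claim then
removes a fraction $a$ of the contracts, and a constant demand cannot be served.
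Hence no constant premium sustains an active market.

\section{The insurance market with several companies}

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions.
Let $\mu$ be an $(\mathcal F_t)$-Poisson random measure on $\R_+\times B$,
$B=(0,\infty)$, with compensator $dt\,\pi(dy)$. An atom $(t,y)$ of $\mu$ causes a
claim $y$ on every contract. The filtration may be larger than the one generated
by $\mu$. Reinsurers charge $\theta=1+k_2$ times the expected ceded loss. For a
function $h$ of $y$ we write
\[
\av{h}=\int_B h(y)\,\pi(dy).
\]

\begin{assum}
\textbf{(A1)} The constants $r$, $a$, $k_2$ are positive, and $\beta=\pi(B)$ and
$\beta\nu=\av{y}$ are positive and finite.
\end{assum}

\begin{assum}
\textbf{(A2)} Clients buy $n$ contracts at the premium rate $p(n)$. The function
$p:\R_+\to\R$ is continuous and strictly decreasing, and $p(\bar n)=\beta\nu$ for
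some $\bar n>0$. We put $p_0=p(0)$.
\end{assum}

These assumptions are in force in the rest of the paper. A \emph{premium
process} is a predictable process $P\le p_0$ which is bounded on each
$[0,T]\times\Omega$.

A company chooses a predictable number of contracts $n_t\in\R_+$, a predictable
retained loss $R_t(y)\in[0,n_ty]$, and an adapted, c\`adl\`ag, nondecreasing
dividend process $L$ with $L_{0-}=0$. Excess-of-loss reinsurance is the case
$R_t(y)=n_t(y\wedge u_t)$. The reserve, with $X_{0-}=x>0$, is
\begin{equation}\label{sde}
X_t=x+\int_0^t\bigl(n_sP_s-\theta\av{n_sy-R_s}\bigr)ds
-\int_0^{t+}\!\!\int_BR_s(y)\,\mu(ds\,dy)-L_t .
\end{equation}
The strategy is \emph{admissible} if, for all $t$ and $y$,
\[
n_t\le aX_{t-},\qquad R_t(y)\le X_{t-},\qquad X_t\ge0 .
\]
Gronwall's inequality then gives $X_t\le xe^{ap_0t}$. The gain of the strategy is
\[
J=E\int_{[0,\infty)}e^{-rt}dL_t ,
\]
and $V^P(x)$ denotes its supremum over admissible strategies.

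\begin{defn}
Consider $I$ companies with initial reserves $x_1,\dots,x_I>0$. An
\emph{equilibrium} consists of a premium process $P$ and admissible strategies
$(n^i,R^i,L^i)$ such that the $i$-th strategy attains $V^P(x_i)$ and
\[
P_t=p(n^1_t+\dots+n^I_t),\qquad dt\,d\mathbb P\text{-a.e.}
\]
An equilibrium with $I=1$ is called an \emph{aggregate equilibrium}.
\end{defn}

\begin{rem}\label{agg}
Given $P$, sums and positive multiples of admissible strategies are admissible.
Hence $V^P(x)=xV^P(1)$, and the sum of the strategies in an equilibrium is an
aggregate equilibrium for $x=\sum x_i$. Conversely, splitting an aggregate
equilibrium in the proportions $x_i/x$ gives an equilibrium. It is therefore
enough to study aggregate equilibria. We make no uniqueness claim about the
market shares of individual companies.
\end{rem}

It is convenient to express decisions per unit of reserve. For a number $P$, let
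$\mathcal D(P)$ be the convex set of pairs $(g,w)$, with $g\in\R$ and $w$ a
Borel function on $B$, such that for some $\ell\in[0,a]$
\[
(1-\ell y)^+\le w(y)\le1,\qquad g=\ell P-\theta\av{\ell y-1+w}.
\]
With $\ell_t=n_t/X_{t-}$ and $w_t=1-R_t/X_{t-}$, the reserve grows at rate $g_t$
and is multiplied by $w_t(y)$ at a claim $y$, where $(g_t,w_t)\in\mathcal D(P_t)$.
If $X_{t-}=0$, we put $(g_t,w_t)=(0,1)$. We define
\begin{align*}
\psi(\gamma,P)&=\sup_{(g,w)\in\mathcal D(P)}\bigl\{\gamma g+\av{w^\gamma-1}\bigr\},
\qquad 0<\gamma\le1,\\
\pl&=\beta\nu+\min_{u\ge1/a}\bigl\{ru+k_2\av{(y-u)^+}\bigr\}.
\end{align*}
The function $\psi$ is lower semicontinuous, as a supremum over $(\ell,w)$ of
continuous functions. The \emph{break-even premium} $\pl$ adds to the expected
claim the least cost of the capital and reinsurance needed for one contract. For
given $\ell$,
\begin{equation}\label{mean}
g+\av{w-1}\le\ell(P-\beta\nu)-k_2\av{(\ell y-1)^+},
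\end{equation}
with equality for $w=(1-\ell y)^+$. Taking $u=1/\ell$, we see that
\begin{equation}\label{even}
\psi(1,P)>r\iff P>\pl .
\end{equation}

\begin{prop}\label{closed}
If $p_0\le\pl$, the only equilibrium is $P=p_0$, with all reserves paid out at
time $0$.
\end{prop}

\begin{proof}
It\^o's formula for $e^{-rt}X_t$ gives, for every admissible strategy,
\[
J\le x+E\int_0^\infty e^{-rt}X_t\bigl(g_t+\av{w_t-1}-r\bigr)dt .
\]
The bracket equals $-r$ if $n_t=0$. If $n_t>0$, it is at most
$\ell_t(P_t-\pl)\le0$ by (\ref{mean}). Thus immediate payment is optimal for
every premium process, and it clears the market for $P=p_0$. In any aggregate
equilibrium, $n_t>0$ implies $P_t<p_0$, so the bracket is strictly negative
a.e. Then $J=x$ forces $X=0$.
\end{proof}

From now on we suppose that $p_0>\pl$.

\section{The Equilibrium Variational Inequality}

We look for the value $q(x)$ of one unit of capital when the total reserve is
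$x$. Our unknown is the elasticity $\rho(x)=-xq'(x)/q(x)$.

Since $r<\psi(1,p_0)\le ap_0$, the number $\bar\rho=1-r/(ap_0)$ lies in $(0,1)$.
By lower semicontinuity, we can fix $\varepsilon\in(0,\bar\rho)$ such that
\begin{equation}\label{eps}
\psi(\gamma,P)>r\quad\text{for }1-\varepsilon\le\gamma\le1,\
p(a\varepsilon)\le P\le p_0 .
\end{equation}
Let $\mathcal E$ be the set of nonincreasing, right-continuous functions $\rho$
on $(0,\infty)$ with
\[
(\varepsilon-x)^+\le\rho(x)\le\bar\rho .
\]
For $\rho\in\mathcal E$ we put $q(x)=q(1)\exp\bigl(-\int_1^x\rho(v)\,dv/v\bigr)$.
The constant $q(1)>0$ plays no role for the moment. The function $q$ is strictly
decreasing on the interval $\{\rho>0\}$, constant after it, and $q(0+)=\infty$.
The function $xq(x)$ is increasing and vanishes at $0+$.

There is thus a unique $D(x)\in(0,x)$ with
\[
q(x-D(x))=\theta q(x).
\]
It will be the retention of the whole market. For a loss $z\ge0$ and for $n\ge0$,
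let
\[
m(x,z)=\frac{q(x-z\wedge D(x))}{q(x)}\in[1,\theta],\qquad
C(x,n)=\av{y\,m(x,ny)} .
\]
The number $C(x,n)$ is the cost of one more contract. We have
\[
m(x,z)=\theta\wedge\exp\int_{(x-z)^+}^x\frac{\rho(v)}{v}\,dv ,
\]
and $\rho(v)/v$ is nonincreasing. Hence $m$ and $C$ are continuous,
nonincreasing in the first variable and nondecreasing in the second.

With $x$, $n\in[0,ax]$ and $P$ we associate the excess-of-loss decision
$(g,w)\in\mathcal D(P)$ given by $\ell=n/x$ and
\[
w(y)=1-\frac{ny\wedge D(x)}{x}>0 .
\]
We abbreviate $m(y)=m(x,ny)=q(xw(y))/q(x)$. For any $(g',w')\in\mathcal D(P)$,
with parameter $\ell'$, the definitions give
\begin{equation}\label{id}
g'+\av{m(w'-1)}=\ell'\bigl(P-C(x,n)\bigr)-\av{(\theta-m)(\ell'y-1+w')}.
\end{equation}
The last integral is nonnegative. It vanishes for $(g,w)$ itself, because
$m(y)=\theta$ whenever a part of the claim is ceded. In particular,
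\begin{equation}\label{g}
g=\frac nx\bigl(P-C(x,n)\bigr)+\av{m(1-w)} .
\end{equation}

We call $n\in[0,ax]$ a \emph{best reply} to $P$ at $x$ if it maximizes the
concave function $nP-\int_0^nC(x,n')\,dn'$ on $[0,ax]$. Equivalently,
$(P-C(x,n))(n'-n)\le0$ for all $n'\in[0,ax]$. Best replies $n_1,n_2$ to
$P_1<P_2$ satisfy $n_1\le n_2$. For a best reply,
\[
\frac nx\bigl(P-C(x,n)\bigr)=a\bigl(P-C(x,ax)\bigr)^+ .
\]
Hence $g\ge0$, with $g>0$ if $n>0$. Moreover, (\ref{id}) yields
\begin{equation}\label{vi}
g'+\av{mw'}\le g+\av{mw}\qquad\text{for all }(g',w')\in\mathcal D(P).
\end{equation}
For a best reply $n$ we set
\begin{align}
\Gamma(x,P)&=(1-\rho(x))\,g+\av{mw}-r-\beta\label{G1}\\
&=\Lambda(x,n)+(1-\rho(x))\,\frac nx\bigl(P-C(x,n)\bigr).\label{G2}
\end{align}
The second form follows from (\ref{g}), with the notation, valid for all $n\ge0$,
\[
\Lambda(x,n)=\av{m(x,ny)\Bigl(1-\rho(x)\frac{ny\wedge D(x)}{x}\Bigr)}-r-\beta .
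\]
The choice of the best reply does not matter. Indeed, two distinct best replies
both satisfy $C(x,n)=P$, so they have the same $m(x,ny)$ for $\pi$-a.e.\ $y$. If
$\rho(x)>0$, then $q$ is injective on $(0,x]$, and they also have the same
$ny\wedge D(x)$.

\begin{lem}\label{mono}
Let $\rho\in\mathcal E$.
\begin{itemize}
\item[(i)] The functions $\Lambda(x,\cdot)$ and $\Gamma(x,\cdot)$ are nondecreasing.
\item[(ii)] $\Gamma(x,P)\ge\psi(1-\rho(x),P)-r$.
\item[(iii)] If $\rho$ is constant on $[x_1,x_2]$, then
$\Gamma(x_2,P)\le\Gamma(x_1,P)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For a.e.\ $z\in(0,x)$, the logarithmic derivative of
$z\mapsto q(x-z)(x-\rho(x)z)$ is
\[
\frac{\rho(x-z)}{x-z}-\frac{\rho(x)}{x-\rho(x)z}\ge0 .
\]
So $\Lambda(x,\cdot)$ is nondecreasing, and both terms of (\ref{G2}) are
nondecreasing in $P$.

(ii) Let $\gamma=1-\rho(x)$. Since $\rho\ge\rho(x)$ on $(0,x]$, we have
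$m\ge w^{\gamma-1}$. By (\ref{vi}) and the inequality of arithmetic and
geometric means, every $(g',w')\in\mathcal D(P)$ satisfies
\[
\gamma g+\av{mw}\ge\gamma g'+\av{m\bigl(\gamma w'+(1-\gamma)w\bigr)}
\ge\gamma g'+\av{(w')^\gamma}.
\]

(iii) We may suppose that $x_1<x_2$. Let $\varrho$ be the value of $\rho$ on
$[x_1,x_2]$, $\gamma=1-\varrho$ and $\lambda=x_1/(x_2-x_1)$. Let $g_i,w_i,m_i$
correspond to a best reply to $P$ at $x_i$. The set $\mathcal D(P)$ does not
depend on $x$, so (\ref{vi}) gives
\[
g_2-g_1\le\av{m_1(w_1-w_2)},\qquad g_1-g_2\le\av{m_2(w_2-w_1)} .
\]
We multiply these inequalities by $\gamma+\lambda$ and $\lambda$ and add them.
With $s=w_2/w_1$ and $\eta=m_2/m_1$, we obtain
\[
\Gamma(x_2,P)-\Gamma(x_1,P)\le\av{m_1w_1\,Q(s,\eta)},\qquad
Q(s,\eta)=(\gamma+\lambda-\lambda\eta)(1-s)+\eta s-1 .
\]
The function $Q$ is affine in $\eta$. Its slope $(x_2s-x_1)/(x_2-x_1)$ has the
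sign of $x_2w_2-x_1w_1$. On the other hand, $\phi(v)=v^\varrho q(v)$ is
nonincreasing on $(0,x_2]$ and $\phi(x_1)=\phi(x_2)$, so that
\[
\eta=s^{-\varrho}\,\frac{\phi(x_2w_2)}{\phi(x_1w_1)} .
\]
The product of the slope and $\eta-s^{-\varrho}$ is therefore nonpositive. Hence
\[
Q(s,\eta)\le Q(s,s^{-\varrho})
=\bigl[s^\gamma-1-\gamma(s-1)\bigr]+\lambda(1-s)(1-s^{-\varrho}).
\]
Both terms on the right are nonpositive.
\end{proof}

We now impose market clearing. The function $p-C(x,\cdot)$ is strictly
decreasing, positive at $0$ and nonpositive at $\bar n$. Let $\tilde n(x)$ be its
zero. Then
\[
n^*(x)=ax\wedge\tilde n(x)
\]
is the only $n$ which is a best reply to $p(n)$ at $x$. The function $n^*$ is
positive, continuous and nondecreasing, and $n^*(0+)=0$. We put
$P^*(x)=p(n^*(x))$ and $\Gamma^*(x)=\Gamma(x,P^*(x))$, and we write
$g^*,w^*,m^*$ for the quantities associated with $x$, $n^*(x)$ and $P^*(x)$.

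\begin{prop}\label{fix}
There are a continuous $\rho\in\mathcal E$ and $b\in(0,\infty)$ such that
$\rho>0$ on $(0,b)$, $\rho=0$ on $[b,\infty)$, and
\begin{equation}\label{eq}
\Gamma^*=0\ \text{ on }(0,b],\qquad\Gamma^*\le0\ \text{ on }(b,\infty).
\end{equation}
\end{prop}

\begin{proof}
For $\rho\in\mathcal E$ we define
\[
\Phi\rho(x)=1-\frac{r+\beta-\av{m^*w^*}}{g^*(x)},\qquad\text{so that}\qquad
\Gamma^*=g^*\,(\Phi\rho-\rho).
\]
Since $xq(x)$ is increasing, $m^*w^*\le1$. Also $0<g^*(x)\le p_0\min(a,\bar n/x)$.
Thus $\Phi\rho\le\bar\rho$ everywhere, and $\Phi\rho(x)\le0$ for
$x\ge\bar np_0/r$.

By Helly's theorem, the convex set $\mathcal E$ is compact in $L^1(e^{-x}dx)$.
Suppose that $\rho_j\to\rho$ in this space and $x_j\to x>0$. Then
$q_j/q_j(1)\to q/q(1)$ locally uniformly. As $q$ is strictly decreasing near
$x-D(x)$, we get $D_j(x_j)\to D(x)$. Dominated convergence gives
$C_j(x_j,n)\to C(x,n)$ for every $n$, and the strict monotonicity of
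$p-C(x,\cdot)$ gives $n_j^*(x_j)\to n^*(x)$. By dominated convergence again,
$\Phi\rho_j(x_j)\to\Phi\rho(x)$. This shows that $\Phi\rho$ is continuous and
that $\Phi\rho_j\to\Phi\rho$ locally uniformly. Consequently,
\[
\widehat\Phi\rho(x)=\max\Bigl\{(\varepsilon-x)^+,\ \sup_{v\ge x}\Phi\rho(v)\Bigr\}
\]
is a continuous function which vanishes for large $x$, and $\widehat\Phi$ maps
$\mathcal E$ continuously into itself. By Schauder's theorem it has a fixed
point $\rho$. We let $b$ be the first zero of $\rho$.

Since $\rho\ge\Phi\rho$, we have $\Gamma^*\le0$ everywhere. For
$x\le\varepsilon$ we have $P^*(x)\ge p(a\varepsilon)$, so Lemma \ref{mono}(ii)
and (\ref{eps}) give $\rho(x)>\varepsilon$. Hence
$\rho(x)>(\varepsilon-x)^+$ for all $x<b$. For such an $x$ there is thus
$v\ge x$ with
\[
\rho(x)=\Phi\rho(v)\le\rho(v)\le\rho(x).
\]
So $\rho$ is constant on $[x,v]$ and $\Gamma^*(v)=0$. As $P^*(v)\le P^*(x)$,
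parts (iii) and (i) of Lemma \ref{mono} yield
\[
0=\Gamma(v,P^*(v))\le\Gamma(x,P^*(v))\le\Gamma^*(x)\le0 .
\]
Finally, $\Gamma^*(b)=0$ by continuity.
\end{proof}

We fix this $\rho$ and normalize $q(b)=1$. Then $q$ is of class $C^1$, $q>1$ on
$(0,b)$ and $q=1$ on $[b,\infty)$. By (\ref{eq}), the market value $M(x)=xq(x)$
solves the variational inequality
\[
\max\Bigl\{xg^*(x)M'(x)+\av{M(xw^*)-M(x)}-rM(x),\ x-M(x)\Bigr\}=0,
\]
whose coefficients depend on $M$ itself.

Given $x>0$, we define $X^*$ by $X^*_{0-}=x$, $X^*_0=x\wedge b$ and the following
rules. Between claims, it solves $\dot X=Xg^*(X)$ until it reaches $b$, and then
stays at $b$. This equation has a unique solution by separation of variables,
since $g^*$ is continuous and positive. At a claim $y$, the process loses
\[
R^*_t(y)=n^*(X^*_{t-})\,y\wedge D(X^*_{t-}).
\]
Thus $X^*_t\in(0,b]$ for all $t\ge0$. The corresponding dividends are
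\[
L^*_t=(x-b)^++bg^*(b)\int_0^t1_{\{X^*_s=b\}}ds .
\]

\begin{thm}\label{exist}
Suppose (A1), (A2) and $p_0>\pl$. The premium $P_t=P^*(X^*_{t-})$ and the
strategy $(n^*(X^*_{t-}),R^*,L^*)$ form an aggregate equilibrium, and
$V^P(x')=q(x)x'$ for all $x'>0$. The function $P^*$ is continuous and
nonincreasing, with $P^*(0+)=p_0$ and $\beta\nu<P^*(b)\le\pl$.
\end{thm}

\begin{proof}
The strategy is admissible and clears the market by construction. Consider any
strategy admissible for $P$, with initial reserve $x'$, reserve $X$ and
dividends $L$. Put
\[
Z_t=e^{-rt}q(X^*_t)X_t+\int_{[0,t]}e^{-rs}q(X^*_s)\,dL_s,
\]
so that $Z_0=q(x)x'$. Between claims, $q(X^*)$ has logarithmic derivative
$-\rho(X^*)g^*(X^*)$; this also holds at the barrier, since $\rho(b)=0$. At a
claim it is multiplied by $m^*\le\theta$. Therefore
$q(X^*_t)\le q(x)\theta^{N_t}$, where $N_t$ is the number of claims, and this
bound is integrable. By It\^o's formula, $Z$ is the sum of a martingale and
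\[
\int_0^te^{-rs}q(X^*_s)X_s
\Bigl(g_s+\av{m^*w_s}-\rho(X^*_s)g^*(X^*_s)-r-\beta\Bigr)ds .
\]
By (\ref{vi}), (\ref{G1}) and (\ref{eq}), the bracket is at most
$\Gamma^*(X^*_s)=0$. Since $q\ge1$, we get $J\le q(x)x'$.

For the proposed strategy the bracket vanishes, $q(X^*)=1$ when dividends are
paid, and $q(X^*)X^*\le b$. Its gain is thus $q(x)x$, and it is optimal. The
formula for $V^P$ follows from Remark \ref{agg}. Finally,
$P^*(b)\ge C(b,n^*(b))>\beta\nu$, while Lemma \ref{mono}(ii) at $b$ and
(\ref{even}) give $P^*(b)\le\pl$.
\end{proof}

\section{The Comparison Theorem and uniqueness}

Let $U(x)=\int_0^xq(v)\,dv$, which is finite because $\rho\le\bar\rho<1$. Under a
decision $(g,w)$, the discounted drift of $U$ at $x>0$ is
\[
\mathcal G(x;g,w)=g\,xq(x)+\av{U(xw)}-(r+\beta)U(x).
\]
We extend it by $0$ at $x=0$.

Fix $x>0$, $n\in[0,ax]$ and $P$. The retained loss $R=x(1-w)$ enters
$\mathcal G$ through $U(x-R)+\theta q(x)R$. This expression is strictly
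increasing in $R$ on $[0,D(x)]$ and strictly decreasing on $[D(x),x]$. As in
Arrow (1963), the best treaty is therefore $R(y)=ny\wedge D(x)$, and it is unique
up to a $\pi$-null set. With the convention $q=\infty$ on $(-\infty,0]$, the
corresponding value of $\mathcal G$ is
\[
K(x,n,P)=nPq(x)-\av{\int_0^{ny}\min\{q(x-z),\theta q(x)\}\,dz}-rU(x).
\]
The integrand is locally Lipschitz in $x$, uniformly in $z$. Its derivative is
$q'(x-z)$ for $z<D(x)$ and $\theta q'(x)$ for $z>D(x)$. Differentiating under the
integrals, we find $\partial_xK=xg\,q'(x)+q(x)(\av m-r-\beta)$. By (\ref{g}), $K$
thus has the continuous partial derivatives
\begin{equation}\label{dK}
\partial_xK=q(x)\Bigl[\Lambda(x,n)-\rho(x)\frac nx\bigl(P-C(x,n)\bigr)\Bigr],
\qquad\partial_nK=q(x)\bigl(P-C(x,n)\bigr).
\end{equation}
For $P\le p_0$ we define
\[
H(x,P)=\max_{0\le\ell\le a}K(x,\ell x,P),\qquad S(P)=\inf_{0<x\le b}H(x,P).
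\]
The maximum is attained exactly when $\ell x$ is a best reply. The function
$H(\cdot,P)$ is locally Lipschitz. Wherever it is differentiable, its derivative
is $\partial_xK+\ell\,\partial_nK$ at a maximizer. By (\ref{dK}) and (\ref{G2}),
\begin{equation}\label{dH}
\partial_xH(x,P)=q(x)\,\Gamma(x,P)\qquad\text{for a.e.\ }x .
\end{equation}
Moreover, $-rU(x)\le H(x,P)\le ap_0\,xq(x)$. Hence $H(0+,P)=0$, and $S$ is a
nondecreasing function with values in $[-rU(b),0]$.

The next result is the saddle point inequality. It compares the drift of $U$ for
a market which serves the demand at a given premium with the best drift of a
company facing that premium. The two reserves are unrelated, and the premium need
not be the equilibrium one for either of them.

\begin{thm}\label{comp}
Suppose (A1), (A2) and $p_0>\pl$. Then $S(p_0)=0$ and
\begin{equation}\label{saddle}
K(x,n,p(n))\le S(p(n))\le H(\hat x,p(n))
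\end{equation}
for all $x>0$, $n\in[0,ax]$ and $\hat x\in(0,b]$. Equality on the left implies
$n=n^*(x\wedge b)$. If it holds for some $x>b$, then also $r=k_2\beta$ and
$ny\ge D(x)$ for $\pi$-a.e.\ $y$.
\end{thm}

\begin{proof}
The right inequality is the definition of $S$. Fix $n$, and put $P=p(n)$ and
$F(v)=K(v,n,P)$ for $v\ge n/a$, $v>0$. By Lemma \ref{mono}(i) and (\ref{eq}), for
$v\le b$,
\begin{equation}\label{sH}
\Gamma(v,P)\le0\ \text{ if }n\ge n^*(v),\qquad
\Gamma(v,P)\ge0\ \text{ if }n\le n^*(v).
\end{equation}
If $n=0$, then $H(\cdot,p_0)$ is nondecreasing on $(0,b]$ by (\ref{dH}). So
$S(p_0)=0>-rU(x)=F(x)$.

Suppose now that $n>0$, and let $n/a\le v<b$. If $n<n^*(v)$, then $P>C(v,n)$ and
\[
\Lambda(v,n)\le\Lambda(v,n^*(v))\le\Gamma^*(v)=0 .
\]
If $n>n^*(v)$, then $n^*(v)<av$, so $n^*(v)=\tilde n(v)$. In that case
$P<C(v,n)$ and
\[
\Lambda(v,n)\ge\Lambda(v,n^*(v))=\Gamma^*(v)=0 .
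\]
Since $\rho(v)>0$, formula (\ref{dK}) gives
\begin{equation}\label{sF}
F'(v)>0\ \text{ if }n>n^*(v),\qquad F'(v)<0\ \text{ if }n<n^*(v).
\end{equation}

\textbf{(a)} Suppose that $n\le n^*(b)$. The set $\{v\le b:n^*(v)=n\}$ is a
nonempty interval $[v_1,v_2]$, with $v_1\ge n/a$. By (\ref{dH}) and (\ref{sH}),
$H(\cdot,P)$ is nonincreasing on $(0,v_2]$ and nondecreasing on $[v_1,b]$. On
$[v_1,v_2]$ the number $n$ is a best reply to $P$, so $F=H(\cdot,P)=S(P)$ there.
By (\ref{sF}), $F<S(P)$ on the rest of $[n/a,b]$. For $v\ge b$,
\[
F'(v)=\av{m(v,ny)}-r-\beta\le\Lambda(b,n)\le\Lambda(b,n^*(b))\le0 .
\]
This proves (\ref{saddle}), and the equality case for $x\le b$.

If $F(x)=S(P)$ with $x>b$, then $F(b)=S(P)$, so $n=n^*(b)$. Also $F'=0$ on
$[b,x]$, so $m(x,ny)=m(b,ny)$ for $\pi$-a.e.\ $y$. But $m(b,ny)<\theta$ would
imply
\[
m(b,ny)=q(b-ny)>q(x-ny)\ge m(x,ny).
\]
Thus $m(x,ny)=\theta$ a.e., which means that $ny\ge D(x)$ a.e. It follows that
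$0=F'(x)=k_2\beta-r$.

\textbf{(b)} Suppose that $n>n^*(b)$. By (\ref{dH}) and (\ref{sH}),
$S(P)=H(b,P)$. If $x\le b$, then (\ref{sF}) gives $F(x)\le F(b)$, and
$F(b)<H(b,P)$ because $n$ is not a best reply to $p(n)$ at $b$. If $x>b$, then
(\ref{dH}) and Lemma \ref{mono}(iii) give
\[
F(x)\le H(x,P)\le H(b,P)+(x-b)\,\Gamma(b,P).
\]
It remains to show that $\Gamma(b,P)<0$. Otherwise
$\Gamma(b,P)=0=\Gamma(b,P^*(b))$, although $P<P^*(b)$. Let $n_1\le n^*(b)$ be a
best reply to $P$ at $b$. It is positive, since $n_1=0$ would give
$\Gamma(b,P)=-r$. A positive best reply either equals $ab$ or satisfies
$C(b,n_1)=P$. In both cases (\ref{G2}) reads
\[
\Gamma(b,P)=\bigl[\av{m(b,n_1y)}-r-\beta\bigr]+a\bigl[P-C(b,n_1)\bigr],
\]
and the same formula holds for $P^*(b)$ and $n^*(b)$. Each bracket is
nondecreasing in the premium, so each takes the same value at $P$ and at
$P^*(b)$. The first gives $m(b,n_1y)=m(b,n^*(b)y)$ a.e., hence
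$C(b,n_1)=C(b,n^*(b))$. The second then gives $P=P^*(b)$, a contradiction.
\end{proof}

We can now prove our main result.

\begin{thm}\label{unique}
Suppose (A1), (A2) and $p_0>\pl$, and let $x>0$. In any filtration as in
Section 3, every aggregate equilibrium satisfies
\[
P_t=P^*(X^*_{t-}),\quad n_t=n^*(X^*_{t-})\quad dt\,d\mathbb P\text{-a.e.},
\]
and, almost surely, $X_t\wedge b=X^*_t$ for all $t\ge0$. If $r\ne k_2\beta$, then
also $X=X^*$, $L=L^*$, and $R=R^*$ $dt\,d\pi\,d\mathbb P$-a.e.
\end{thm}

\begin{proof}
Let $P$ and $(n,R,L)$ form an aggregate equilibrium with reserve $X$ and gain
$J$. Put
\[
\Sigma=E\int_0^\infty e^{-rt}S(P_t)\,dt,\qquad
\mathcal G_t=\mathcal G(X_{t-};g_t,w_t).
\]

\emph{Step 1. An upper bound for $J$.} By market clearing and Theorem
\ref{comp}, we have a.e.
\begin{equation}\label{chain}
\mathcal G_t\le K(X_{t-},n_t,P_t)\le S(P_t)\qquad\text{if }X_{t-}>0 .
\end{equation}
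If $X_{t-}=0$, then $n_t=0$ and $\mathcal G_t=0=S(p_0)=S(P_t)$.

For $\delta\in(0,1)$, we apply It\^o's formula to $e^{-rt}U(X_t+\delta)$ on
$[0,T]$ and drop the nonnegative terminal value. This gives
\[
E\int_{[0,T]}e^{-rt}\bar q^{\,\delta}_t\,dL_t\le U(x+\delta)
+E\int_0^Te^{-rt}\mathcal G^\delta_t\,dt,
\]
where
\begin{align*}
\bar q^{\,\delta}_t&=\int_0^1q(X_t+\delta+v\Delta L_t)\,dv,\\
\mathcal G^\delta_t&=g_tX_{t-}\,q(X_{t-}+\delta)+\av{U(X_{t-}w_t+\delta)}
-(r+\beta)U(X_{t-}+\delta).
\end{align*}
As $\delta\downarrow0$, $\mathcal G^\delta_t\to\mathcal G_t$ boundedly on
$[0,T]\times\Omega$. Also, $\bar q^{\,\delta}_t$ increases to a limit
$\bar q_t\in[1,\infty]$, and $\bar q_t>1$ if $X_t<b$. We let $\delta\downarrow0$
and then $T\to\infty$, and get
\begin{equation}\label{up}
J+E\int_0^\infty e^{-rt}\bigl(S(P_t)-\mathcal G_t\bigr)dt
+E\int_{[0,\infty)}e^{-rt}(\bar q_t-1)\,dL_t\le U(x)+\Sigma .
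\end{equation}

\emph{Step 2. A lower bound for $V^P$.} We claim that
\begin{equation}\label{low}
V^P(x)\ge U(x)+\Sigma .
\end{equation}
Fix $h>0$, and let $0=t_0<t_1<\dots$ list the multiples of $h$ together with the
claim times. We construct a strategy, with reserve $\hat X$, for a company facing
$P$. It pays $(x-b)^+$ at time $0$, and afterwards pays out whatever exceeds $b$.
For $t\in(t_j,t_{j+1}]$, it applies to its current reserve the decision
$(\hat g_t,\hat w_t)\in\mathcal D(P_t)$ associated with the smallest best reply
to $P_t$ at $\hat X_{t_j}$. This is a Borel function of $(\hat X_{t_j},P_t)$, so
the strategy is predictable.

We have $0\le\hat g_t\le ap_0$ and $\hat w_t>0$. For $t\in(t_j,t_{j+1}]$,
therefore,
\[
\hat X_{t-}=b\wedge\Bigl(\hat X_{t_j}\exp\int_{t_j}^t\hat g_s\,ds\Bigr),\qquad
|\hat X_{t-}-\hat X_{t_j}|\le b\,(e^{ap_0h}-1).
\]
The strategy is admissible and $\hat X$ stays in $(0,b]$. The functions $U$ and
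$v\mapsto vq(v)$ are uniformly continuous on $[0,b]$. Hence the functions
$\mathcal G(\cdot\,;g,w)$, with $0\le g\le ap_0$ and $0\le w\le1$, are
equicontinuous there. So there are constants $\epsilon_h$, tending to $0$ with
$h$, such that
\[
\mathcal G(\hat X_{t-};\hat g_t,\hat w_t)\ge H(\hat X_{t_j},P_t)-\epsilon_h
\ge S(P_t)-\epsilon_h .
\]
Dividends are paid only where $U'=1$, and $U(\hat X)$ is bounded. By It\^o's
formula, the gain of this strategy is
\[
U(x)+E\int_0^\infty e^{-rt}\mathcal G(\hat X_{t-};\hat g_t,\hat w_t)\,dt
\ge U(x)+\Sigma-\epsilon_h/r .
\]
Letting $h\to0$ proves (\ref{low}).

\emph{Step 3. Identification.} In equilibrium $J=V^P(x)$. By (\ref{up}) and
(\ref{low}), both expectations in (\ref{up}) vanish. Thus, almost surely,
\begin{equation}\label{supp}
dL\text{ is carried by }\{t:X_t\ge b\},
\end{equation}
and equality holds a.e.\ in (\ref{chain}). By Theorem \ref{comp} and the
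uniqueness of the best treaty, for $dt\,d\pi\,d\mathbb P$-almost every
$(t,y,\omega)$ with $X_{t-}>0$,
\begin{equation}\label{rules}
n_t=n^*(X_{t-}\wedge b),\qquad R_t(y)=n_ty\wedge D(X_{t-}),\qquad
n_ty\ge D(X_{t-})\ \text{ if }X_{t-}>b .
\end{equation}
The exceptional set is predictable, so almost surely it contains no atom of
$\mu$.

Put $Y=X\wedge b$. By (\ref{supp}), $Y_0=x\wedge b$ and $Y$ is continuous between
claims. By (\ref{supp}) and (\ref{rules}), it solves $\dot Y=Yg^*(Y)>0$ between
claims whenever it lies in $(0,b)$. So, from any positive value, it follows the
flow of $X^*$ up to $b$ and stays there until the next claim.

Consider a claim $y$ occurring when $X_{t-}=v>0$. If $v\le b$, the reserve loses
$n^*(v)y\wedge D(v)$, as $X^*$ would. If $v>b$, then $q(v)=q(b)$ gives
$v-D(v)=b-D(b)$, and (\ref{rules}) gives $n^*(b)y\ge D(v)\ge D(b)$. The reserve
falls to $b-D(b)$, as $X^*$ would from $b$. In both cases it lands in $(0,b)$, so
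no dividend is paid at that time. Induction over the claims shows that $Y=X^*$.
The formulas for $n$ and $P$ follow from (\ref{rules}).

If $r\ne k_2\beta$, Theorem \ref{comp} also gives $X_t\le b$ for a.e.\ $t$, hence
for all $t\ge0$ by right continuity. So $X=X^*$. Then (\ref{rules}) gives
$R=R^*$, and (\ref{sde}) gives $L=L^*$.
\end{proof}

Together with Remark \ref{agg}, Proposition \ref{closed} and Theorem
\ref{exist}, this shows that under (A1) and (A2) the market always has exactly
one equilibrium premium process, up to $dt\,d\mathbb P$-null sets.

\begin{rem}
(i) The equilibrium strategy and the strategies of Step 2 use only
excess-of-loss treaties. Theorems \ref{exist} and \ref{unique} therefore remain
true, for the sum of the companies' strategies, when only these treaties are
offered. They also hold without reinsurers if the claims are bounded by some
$\bar y<1/a$. Indeed, $D(x)\ge(1-1/\theta)x$ because $xq(x)$ is increasing, so
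for $\theta>1/(1-a\bar y)$ none of these strategies buys reinsurance.

(ii) Steps 1 and 2 do not use optimality. For any admissible strategy which
clears the market, the sum of the two expectations in (\ref{up}) is thus at most
$V^P(x)-J$. Moreover, among these strategies the equilibrium maximizes
$E\int_{[0,\infty)}e^{-rt}\bigl(dL_t-S(p(n_t))\,dt\bigr)$, and the maximum is
$U(x)$.
\end{rem}

\section{The long run. A numerical example}

In equilibrium, the premium can only rise at a claim, and between claims it
moves down to its floor $P^*(b)$. We now ask whether this cycle repeats for ever.
The answer depends on the demand only through $p_0$.

\begin{thm}\label{long}
Suppose (A1), (A2) and $p_0>\pl$. The equation $\psi(\gamma,p_0)=r$ has a unique
root $\gamma_0\in(0,1)$, and $\rho(0+)=1-\gamma_0$. The supremum defining
$\psi(\gamma_0,p_0)$ has a maximizer $(g_0,w_0)$, unique up to $\pi$-null sets.
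Put
\[
\chi_0=g_0+\av{\log w_0}.
\]
\begin{itemize}
\item[(i)] If $\chi_0>0$, then $X^*$ reaches $b$ in finite mean time from every
state, and its law converges in total variation to a stationary law which does
not depend on $x$. The condition $\chi_0>0$ holds whenever $\gamma_0\le1/2$.
\item[(ii)] If $\chi_0<0$, then $t^{-1}\log X^*_t\to\chi_0$ almost surely. In
particular, dividends stop after a finite time, the number of contracts tends to
$0$, and the premium tends to $p_0$.
\end{itemize}
\end{thm}

\begin{proof}
Define $\rho_0=\rho(0+)\in(0,1)$ and $\gamma_0=1-\rho_0$. As $x\to0$, we have
$q(xv)/q(x)\to v^{-\rho_0}$ locally uniformly in $v\in(0,1]$. Hence
$1-D(x)/x\to\theta^{-1/\rho_0}$. In particular, $w^*\ge\underline w$ for some
constant $\underline w>0$, for all $x\le b$ and all $y$.

Take $x_j\to0$ such that $n^*(x_j)/x_j$ has a limit $\ell_0$. Along this sequence
$(g^*,w^*)$ converges to a pair $(g_0,w_0)\in\mathcal D(p_0)$, with
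$w_0(y)=\max(1-\ell_0y,\theta^{-1/\rho_0})$. Passing to the limit in
$\Gamma^*=0$, we get
\[
\gamma_0g_0+\av{w_0^{\gamma_0}-1}=r .
\]
Lemma \ref{mono}(ii) and lower semicontinuity give $\psi(\gamma_0,p_0)\le r$. So
$\gamma_0$ is a root and $(g_0,w_0)$ is a maximizer. The root is unique because
$\psi(\gamma,p_0)/\gamma$ is nondecreasing in $\gamma$. The maximizer is unique
by the strict concavity of $w^{\gamma_0}$. It follows that
\[
\chi(x):=g^*(x)+\av{\log w^*}\longrightarrow\chi_0\qquad\text{as }x\to0 .
\]
Since $r>0$, we have $\ell_0>0$ and $w_0<1$. If $\gamma_0\le1/2$, then (\ref{g})
gives
\[
g_0\ge\av{(1-w_0)w_0^{-\rho_0}}\ge\av{(1-w_0)w_0^{-1/2}}>-\av{\log w_0},
\]
so that $\chi_0>0$.

(i) Choose $x_1<b/2$ such that $\chi\ge\chi_0/2$ on $(0,2x_1]$. For $A>0$, put
\[
\kappa(v)=\max\{1,(v/x_1)^A\},\qquad\varphi(x)=\int_x^b\kappa(v)\,\frac{dv}v .
\]
At $x<b$, the generator of $X^*$ applied to $\varphi$ equals
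\[
-g^*(x)\kappa(x)+\av{\int_{xw^*}^x\kappa(v)\,\frac{dv}v}.
\]
On $(0,2x_1]$ this is at most $-\kappa(x)\chi(x)\le-\chi_0/2$. On $[2x_1,b)$ it
is at most
\[
-\kappa(x)\bigl(g^*(x)-\beta/A\bigr)-\beta\log\underline w .
\]
There $g^*$ is bounded away from $0$ and $\kappa\ge2^A$, so for large $A$ this is
also at most $-\chi_0/2$. By Dynkin's formula, the mean time to reach $b$ from
$x\le b$ is at most $2\varphi(x)/\chi_0$.

The process stays at $b$ for an exponential time and then jumps into
$[\underline wb,b)$. It is therefore regenerative, and its cycle length has a
density and a finite mean. Such a process converges in total variation to its
stationary law (Asmussen (2003), Chapter VI, Section 1).

(ii) We have
$(w^*)^\alpha-1\le\alpha\log w^*+\alpha^2(\log\underline w)^2/2$. So there are
$\alpha,\delta>0$ and $x_1<b$ such that
\[
\alpha g^*+\av{(w^*)^\alpha-1}\le-\delta\qquad\text{on }(0,x_1].
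\]
Then $e^{\delta t}(X^*_t)^\alpha$ is a supermartingale until $X^*$ reaches $x_1$.
Starting below $x_1/2$, with probability at least $1-2^{-\alpha}$ the process
never reaches $x_1$ and tends to $0$.

Fix $y_0>0$ with $\pi([y_0,\infty))>0$. While $X^*\in[x_1/2,b]$, each claim
$y\ge y_0$ removes at least a fixed positive amount, and the drift is at most
$ap_0b$. Sufficiently many such claims in one unit of time therefore bring $X^*$
below $x_1/2$. Thus the probability that $X^*_t\to0$ has a positive lower bound
which does not depend on the initial state. By the Markov property and L\'evy's
zero-one law, this probability is $1$.

Finally, $\log X^*_t-\int_0^t\chi(X^*_s)\,ds+L^*_t/b$ is a martingale whose
predictable quadratic variation is at most $\beta(\log\underline w)^2t$. It is
$o(t)$ almost surely, and $L^*$ is eventually constant. This gives the rate
$\chi_0$.
\end{proof}

We return to the unit claims of Section 2. We take $\beta=1$, $r=0.03$,
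$k_2=0.02$, and any demand satisfying (A2) with $p_0=1.1$. We compare two
solvency rules:
\[
\begin{tabular}{|c|c|c|c|c|}\hline
capital per contract $1/a$ & $\pl$ & $\gamma_0$ & $\chi_0$ & long run\\\hline
$4/3$ & $1.04$ & $\le1/2$ & $>0$ & recurrent cycles\\\hline
$3$ & $1.09$ & in $(0.96,1)$ & $\approx-0.039$ & extinction\\\hline
\end{tabular}
\]
In both cases $\pl=1+r/a<p_0$, so the market opens.

For $a=3/4$, the decision $\ell=a$, $w=1$ has $g=0.06$. Hence
$r=\psi(\gamma_0,p_0)\ge0.06\,\gamma_0$, that is, $\gamma_0\le1/2$.

For $a=1/3$, consider the decision $\ell=1/3$, $w=2/3$, $g=11/30$. The function
$\frac{11}{30}\gamma+(2/3)^\gamma-1$ is below $0.0296$ at $\gamma=0.96$ and equals
$1/30$ at $\gamma=1$. It thus takes the value $r$ at some $\gamma\in(0.96,1)$. For
this $\gamma$, the number $m=w^{\gamma-1}$ satisfies $m<1.017<\theta<p_0$. As in
(\ref{id}),
\[
g'+m(w'-1)=\ell'(p_0-m)-(\theta-m)(\ell'-1+w'),
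\]
and our decision maximizes the right-hand side. By concavity, it also attains
$\psi(\gamma,p_0)$. Hence $\gamma_0=\gamma$ and
$\chi_0=\frac{11}{30}-\log\frac32<0$.

Under the stricter rule a unit of capital earns little even when capital is
scarce. Companies then find it unprofitable to protect their reserves by
reinsurance, and the market dies out almost surely. Under the looser rule it
recovers after every loss.

\begin{thebibliography}{99}

\bibitem{Ar} Arrow, K.J. (1963). Uncertainty and the welfare economics of
medical care. \emph{American Economic Review} 53, 941--973.

\bibitem{As} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed.
Springer.

\bibitem{AHT} Asmussen, S., H{\o}jgaard, B., Taksar, M. (2000). Optimal risk
control and dividend distribution policies. Example of excess-of loss
reinsurance for an insurance corporation. \emph{Finance and Stochastics} 4,
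299--324.

\bibitem{AM} Azcue, P., Muler, N. (2005). Optimal reinsurance and dividend
distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical
Finance} 15, 261--308.

\bibitem{BCLP} Basak, S., Cass, D., Licari, J.M., Pavlova, A. (2006).
Multiplicity and sunspots in general financial equilibrium with portfolio
constraints. PIER Working Paper 06-012.

\bibitem{CK} Carroll, C.D., Kimball, M.S. (1996). On the concavity of the
consumption function. \emph{Econometrica} 64, 981--992.

\bibitem{CDLP} Chen, B., Dhaene, J., Liu, C., Pang, S. (2026). Robust
investment-driven insurance pricing and liquidity management. arXiv:2603.18962.

\bibitem{Go} Goreac, D. (2008). Insurance, reinsurance and dividend payment.
arXiv:0804.3900.

\bibitem{Gr} Gron, A. (1994). Capacity constraints and cycles in
property-casualty insurance markets. \emph{RAND Journal of Economics} 25,
110--127.

\bibitem{HKR} Henriet, D., Klimenko, N., Rochet, J.-C. (2016). The dynamics of
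insurance prices. \emph{Geneva Risk and Insurance Review} 41, 2--18.

\bibitem{JS} Jeanblanc-Picqu\'e, M., Shiryaev, A.N. (1995). Optimization of the
flow of dividends. \emph{Russian Mathematical Surveys} 50, 257--277.

\bibitem{KM} Khorrami, P., Mendo, F. (2021). Rational sentiments and financial
frictions. Working paper.

\bibitem{LP} Lucas, R.E., Prescott, E.C. (1971). Investment under uncertainty.
\emph{Econometrica} 39, 659--681.

\bibitem{MS} Mnif, M., Sulem, A. (2005). Optimal risk control and dividend
policies under excess of loss reinsurance. \emph{Stochastics} 77, 455--476.

\bibitem{Ne} Negishi, T. (1960). Welfare economics and existence of an
equilibrium for a competitive economy. \emph{Metroeconomica} 12, 92--97.

\bibitem{Wi} Winter, R.A. (1994). The dynamics of competitive insurance markets.
\emph{Journal of Financial Intermediation} 3, 379--415.

\end{thebibliography}
\end{document}
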